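\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{{\mathbf d}_{\rm KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newmdenv[linecolor=black!10,backgroundcolor=black!10,skipabove=12pt]{graybox}
\newenvironment{summary}{\begin{graybox}\subsection*{Summary}}{\end{graybox}}

\title{The Stability-Plasticity Decomposition as \\ a Cancellation of Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with limited memory predicts worse than one that keeps its entire history. Kumar et al.\ decomposed this shortfall into information that the agent forgot and information that it never took in. We give simpler proofs of their decomposition. Its finite-time form is a telescoping sum. Its steady-state form follows from three lines about two sequences of block entropies, with no sum over lags and no appeal to the finite-time form. The argument yields an exact identity at every timestep. It also shows that the input independence assumption of the original steady-state statement, read literally, is too weak, and it gives a necessary and sufficient condition for the conclusion.

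For the Gaussian example that accompanies the decomposition, we derive the invariance of the optimal stepsize under capacity constraints from one correlation identity, without Kalman filtering.
\end{abstract}

\section{Introduction}

A continual learning agent has two ways to lose useful information. Consider a forecaster of daily demand that stores only a few statistics. It may miss tomorrow's spike because it overwrote what it knew about last year's, or because it never recorded the warning sign in today's data. The first failure is forgetting, and the second is implasticity.

\citet{kumar2025continual} make this distinction exact. We take their \emph{stability-plasticity decomposition} to be the main theorem of their monograph. It has a finite-time form (their Theorem 4) and a steady-state form (their Theorem 6). They prove the first by enlarging the history with all past agent states, expanding by the chain rule, pruning the conditioning variables, and expanding again. They derive the second from the first by shifting each summand in time, inserting an input into it, and reassembling each of the two sums over lags. We know of no other proof.

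Our approach is to write every term as a difference of entropies, after which the terms cancel. For the finite-time form this is a modest shortening, by the familiar device of a hybrid argument. For the steady-state form it is a different proof, in which lags never appear. The tool there is the entropy of a block of observations given an initial state. Such entropies are classical in the study of hidden Markov models \citep[Section 4.5]{cover2006elements}, and \citet{crutchfield2010synchronization} study their increments systematically. What we add is the observation that forgetting, implasticity, and error can all be read off from two such sequences.

We also reprove Theorem 7 of the monograph, which says that the best stepsize in a Gaussian tracking problem does not depend on capacity. The original proof identifies the Kalman stepsize, verifies that its state is a sufficient statistic, and compares all other stepsizes with it. We use only the formula for the scalar Gaussian information bottleneck \citep{chechik2005information,dikshtein2022compound}. A version of that formula appears in the original proof too, and its factor $1-e^{-2C}$ appears in the analysis of \citet{wen2025capacity}. The saving comes from applying it to each stepsize's own noiseless state.

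Section \ref{sec:setting} fixes the setting. Section \ref{sec:decomposition} proves both forms of the decomposition, and Section \ref{sec:lms} treats the Gaussian example. The only results we use without proof are the textbook facts in Appendix \ref{app:facts}.

\section{Agent State and Informational Error}\label{sec:setting}

We work in the continual supervised learning setting of \citet{kumar2025continual}. Each observation $O_t=(Y_t,X_t)$, $t\ge0$, consists of a label for the previous input together with a new input. Labels lie in a finite set $\mathcal Y$. Inputs and agent states lie in arbitrary standard Borel spaces. We write $O_{m:n}=(O_m,\ldots,O_n)$, which is empty if $m>n$.

\subsection{Agent State}

The agent state evolves according to
$$U_t=f_t(U_{t-1},O_t,\xi_t),\qquad t\ge1,$$
where $\xi_1,\xi_2,\ldots$ are independent of each other and of $(U_0,O_{0:\infty})$. This represents any randomized update. Actions do not affect observations, so their randomness can be absorbed into $\xi_t$. We set $U_{-1}=\emptyset$.

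The history is $H_t=(U_0,O_{0:t})$. If $U_0$ is produced from $O_0$ and private randomness, including it changes no prediction. Including it also accommodates an agent that is already in steady state at time $0$.

The state $U_j$ is a function of $(U_{j-1},O_j)$ and independent noise. It is also a function of $H_j$ and independent noise. Hence
\begin{align}
U_j&\perp O_{0:\infty}\mid (U_{j-1},O_j) &&(j\ge1),\label{eq:update}\\
U_t&\perp O_{t+1:\infty}\mid H_t &&(t\ge0).\label{eq:history}
\end{align}

\subsection{Informational Error}

Let $P_t^*=\Prob(Y_{t+1}=\cdot\mid H_t)$ and $\tilde P_t=\Prob(Y_{t+1}=\cdot\mid U_t)$. The \emph{informational error} is $e_t=\E[\KL(P_t^*\|\tilde P_t)]$. By \eqref{eq:history}, $P_t^*$ is also the law of $Y_{t+1}$ given $(H_t,U_t)$, so
\begin{equation}\label{eq:error}
e_t=\E[\ln P_t^*(Y_{t+1})-\ln\tilde P_t(Y_{t+1})]=\Ent(Y_{t+1}|U_t)-\Ent(Y_{t+1}|H_t)=\I(Y_{t+1};H_t|U_t).
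\end{equation}

\section{Forgetting Versus Implasticity}\label{sec:decomposition}

\subsection{Decomposition by Lag}

Consider a predictor that holds the agent state from time $j$ and records every later observation. For $j=t$ it knows only what the agent knows. As $j$ decreases, it moves in small steps toward knowing the whole history, and the sizes of these steps are the terms of the decomposition.

\begin{theorem}[Kumar et al., Theorem 4]\label{th:lag}
For all $t\ge0$,
$$\underbrace{e_t}_{\rm error}=\sum_{k=0}^t\Big(\underbrace{\I(Y_{t+1};U_{t-k-1}|U_{t-k},O_{t-k:t})}_{{\rm forgetting\ at\ lag\ }k}+\underbrace{\I(Y_{t+1};O_{t-k}|U_{t-k},O_{t-k+1:t})}_{{\rm implasticity\ at\ lag\ }k}\Big).$$
\end{theorem}
\begin{proof}
Let $p_j=\Ent(Y_{t+1}|U_j,O_{j+1:t})$ and $q_j=\Ent(Y_{t+1}|U_j,O_{j:t})$. At lag $t-j$, implasticity is $p_j-q_j$. Forgetting is $q_j-p_{j-1}$ for $j\ge1$, by \eqref{eq:update}, and zero for $j=0$. The sum telescopes to $p_t-q_0$, which is $e_t$ by \eqref{eq:error}.
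\end{proof}

\subsection{Decomposition in Steady State}

We now adopt the hypotheses of the steady-state form: $(U_t,O_t)_{t\ge0}$ is stationary and $X_{t+1}\perp H_t$ for all $t\ge 0$.\footnote{The monograph assumes this for $t\ge1$. The case $t=0$ then follows from $X_2\perp(U_1,O_1)$ and stationarity.}

When inputs take finitely many values, the proof below can be read with $h$ as Shannon entropy. For general inputs, let $h(O_{m:n}|Z)$ be differential entropy, with densities taken in each coordinate relative to counting measure on $\mathcal Y$ times the law of $X_0$. We only condition on functions $Z$ of $(H_{m-1},U_{0:m-1})$. Since $X_i\perp(H_{i-1},U_{0:i-1})$, the density of $O_i$ given $(Z,O_{m:i-1})$ is $\Prob(Y_i=y\mid Z,O_{m:i-1},X_i=x)$. Thus each observation contributes between $0$ and $\ln|\mathcal Y|$ to $h$, and all the entropies below are finite.

The chain rule and \eqref{eq:error} split the error in predicting a whole observation into a label part and an input part:
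\begin{equation}\label{eq:split}
\I(O_{t+1};H_t|U_t)=e_t+d_t,\qquad\text{where } d_t=\I(X_{t+1};H_t|U_t,Y_{t+1}).
\end{equation}
Suppose each new input is independent of all that precedes it, that is, $X_{t+1}\perp(H_t,Y_{t+1})$. Then it is also independent of $(H_t,Y_{t+1},U_t)$, and so $d_t=0$. This covers the situation for which the monograph intends its theorem: iid inputs, labeled by a time-varying function that is independent of the inputs.

\begin{theorem}[Kumar et al., Theorem 6, sharpened]\label{th:steady}
Suppose $(U_t,O_t)_{t\ge0}$ is stationary and $X_{t+1}\perp H_t$ for all $t\ge 0$. Then, for all $t\ge0$ and $s\ge1$,
\begin{equation}\label{eq:exact}
e_t+d_t=\I(O_{s+1:s+t};U_{s-1}|U_s,O_s)+\I(O_{s+1:s+t+1};O_s|U_s).
\end{equation}
Consequently,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\underbrace{e_t}_{\rm error}=\underbrace{\I(O_{s+1:\infty};U_{s-1}|U_s,O_s)}_{\rm forgetting}+\underbrace{\I(O_{s+1:\infty};O_s|U_s)}_{\rm implasticity}
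\end{equation}
holds if and only if $d_t\to0$. In particular, it holds if $X_{t+1}\perp(H_t,Y_{t+1})$ for all $t$.
\end{theorem}
\begin{proof}
By stationarity we may take $s=1$. Let $a_n=h(O_{1:n}|U_0)$ and $b_n=h(O_{1:n}|U_0,O_0)$. Then
\begin{alignat*}{2}
\I(O_{2:t+2};O_1|U_1)&=h(O_{2:t+2}|U_1)-h(O_{2:t+2}|U_1,O_1)&&=a_{t+1}-b_{t+1},\\
\I(O_{2:t+1};U_0|U_1,O_1)&\overset{(a)}{=}h(O_{2:t+1}|U_1,O_1)-h(O_{2:t+1}|U_0,O_1)&&=b_t-(a_{t+1}-a_1),\\
\I(O_{t+1};H_t|U_t)&\overset{(b)}{=}h(O_{t+1}|U_t)-h(O_{t+1}|H_t)&&=a_1-(b_{t+1}-b_t).
\end{alignat*}
Here $(a)$ uses \eqref{eq:update}, $(b)$ uses \eqref{eq:history}, and the last column uses stationarity and the chain rule. The first two lines add up to the third, which proves \eqref{eq:exact} by \eqref{eq:split}.

As $t\to\infty$, the right side of \eqref{eq:exact} increases to the right side of \eqref{eq:limit}. This limit is finite, because the third line is at most $\ln|\mathcal Y|$. So $e_t$ tends to it exactly when $d_t\to0$.
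\end{proof}

Finiteness of $\mathcal Y$ served only to keep entropies finite. Both identities therefore hold, with the same proofs, for real labels whose conditional differential entropies are finite. This includes the Gaussian process of Section \ref{sec:lms}, where a label's variance given any of the past variables lies between $\sigma^2$ and $1+\sigma^2$.

\subsection{The Role of Input Independence}

Theorem 6 of the monograph asserts \eqref{eq:limit} assuming only stationarity and $X_{t+1}\perp H_t$. Step $(b)$ of its proof, however, uses independence of the new input conditioned on the label that arrives with it. This does not follow from the assumption, and without it the conclusion can fail.

\begin{example}{\bf (parity labels)}
Let $X_{-1},X_0,X_1,\ldots$ be independent fair bits, let $Y_t=X_{t-1}\oplus X_t$, and let $U_t$ be constant. The process is stationary, and each of $X_{t+1}$ and $Y_{t+1}$ is independent of $H_t$. Hence $e_t=0$ for all $t$. But $O_s$ and $O_{s+1}$ each determine $X_s$, so the implasticity term in \eqref{eq:limit} is at least $\ln2$.
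\end{example}

So the condition $d_t\to0$ costs no generality: Theorem \ref{th:steady} establishes the original formula in every case in which it is true.

\begin{summary}
\begin{itemize}
\item The {\bf decomposition by lag} is a telescoping sum of label entropies.
\item In {\bf steady state}, implasticity is $a_{t+1}-b_{t+1}$, forgetting is $b_t-a_{t+1}+a_1$, and their sum $a_1+b_t-b_{t+1}$ is the error in predicting the next observation.
\item When inputs are independent of all that precedes them, this is the error in predicting the next label.
\end{itemize}
\end{summary}

\section{A Gaussian Example}\label{sec:lms}

\subsection{Tracking with a Noisy Update}

The monograph illustrates the decomposition with an AR(1) process observed in noise. There are no inputs. The labels form a centered stationary Gaussian process with $\E[Y_t^2]=1+\sigma^2$ and $\E[Y_tY_{t+k}]=\eta^k$ for $k\ge1$, where $|\eta|<1$ and $\sigma>0$. The agent uses a stepsize $\alpha\in(0,1)$ in the update
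$$U_{t+1}=(1-\alpha)U_t+\alpha Y_{t+1}+Q_{t+1}.$$
The variables $U_0\sim\mathcal N(0,1)$ and $Q_1,Q_2,\ldots\sim\mathcal N(0,\delta^2)$ are independent of each other and of the labels. The history is $Y_{1:t}$, and the \emph{capacity} is $C=\lim_t\I(U_t;Y_{1:t})$. For each stepsize, $\delta$ is chosen to give the prescribed capacity. The noiseless case $\delta=0$ corresponds to $C=\infty$.

\subsection{Capacity Does Not Affect the Best Stepsize}

Let $S_t=\alpha\sum_{i=0}^{t-1}(1-\alpha)^iY_{t-i}$ be the noiseless state. Let $r(\alpha)=\lim_t\Corr(S_t,Y_{t+1})^2$, which exists by summing geometric series.

\begin{theorem}[Kumar et al., Theorem 7]\label{th:stepsize}
For every capacity $C\in(0,\infty]$, the stepsizes that minimize $\lim_te_t$ are exactly those that maximize $r(\alpha)$. In particular, they are the same as for the noiseless agent.
\end{theorem}
\begin{proof}
Write $U_t=S_t+N_t$, where $N_t$ is Gaussian and independent of the labels. Then
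$$C_t:=\I(U_t;Y_{1:t})=\tfrac12\ln\frac{\Var U_t}{\Var N_t},\qquad\text{so that}\qquad\frac{\Var S_t}{\Var U_t}=1-e^{-2C_t}.$$
As $t\to\infty$, $\Var S_t$ has a positive limit and $\Var N_t\to\delta^2/(1-(1-\alpha)^2)$, so each $C$ is attained by exactly one $\delta\ge0$. Since $\Cov(U_t,Y_{t+1})=\Cov(S_t,Y_{t+1})$,
$$\Corr(U_t,Y_{t+1})^2=(1-e^{-2C_t})\Corr(S_t,Y_{t+1})^2.$$
By \eqref{eq:error}, $e_t=\I(Y_{t+1};Y_{1:t})-\I(Y_{t+1};U_t)$. The first term does not involve the agent. It converges, being nondecreasing by stationarity and at most $\frac12\ln(1+\sigma^{-2})$. Therefore
$$\lim_{t\to\infty}e_t=\lim_{t\to\infty}\I(Y_{t+1};Y_{1:t})+\tfrac12\ln\big(1-(1-e^{-2C})\,r(\alpha)\big),$$
which is strictly decreasing in $r(\alpha)$.
\end{proof}

The proof never locates the optimal stepsize. For completeness, Appendix \ref{app:stepsize} shows that it exists and is unique when $0<\eta<1$, the range treated by the original proof.

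\begin{summary}
\begin{itemize}
\item A capacity of $C$ multiplies the {\bf squared correlation} between state and next label by $1-e^{-2C}$.
\item The factor is the same for all stepsizes, so their {\bf ranking} does not depend on $C$.
\end{itemize}
\end{summary}

\section{Conclusion}

\textbf{Summary.} Both forms of the stability-plasticity decomposition are cancellations among conditional entropies. The steady-state form needs only two sequences of block entropies and is the limit of an identity that holds at every timestep. Stepsize invariance needs only one correlation identity.

\textbf{Future Research.} Property \eqref{eq:update} relies on observations being unaffected by actions. It would be useful to know what replaces the three lines in the proof of Theorem \ref{th:steady} when the agent influences what it sees.

\appendix

\section{Standard Facts from Information Theory}\label{app:facts}

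The following hold for random variables in standard Borel spaces \citep{cover2006elements,pinsker1964information}. Here $h$ is Shannon entropy, or differential entropy relative to a product reference measure, and the entropies displayed are assumed finite.
\begin{enumerate}
\item {\bf (chain rules)} $h(A,B|Z)=h(A|Z)+h(B|Z,A)$ and $\I(A,B;V|Z)=\I(A;V|Z)+\I(B;V|Z,A)$.
\item {\bf (entropy difference)} $\I(A;V|Z)=h(A|Z)-h(A|Z,V)$. This is nonnegative, and it is zero if $A\perp V\mid Z$.
\item {\bf (continuity)} $\I(A_{1:n};V|Z)$ increases to $\I(A_{1:\infty};V|Z)$ as $n\to\infty$.
\item {\bf (Gaussian variables)} If $A$ is scalar and $(A,V)$ is jointly Gaussian, then $\I(A;V)=\frac12\ln(\Var A/\Var(A|V))$. For scalar $V$ this equals $-\frac12\ln(1-\Corr(A,V)^2)$.
\end{enumerate}

\section{Locating the Optimal Stepsize}\label{app:stepsize}

Let $0<\eta<1$ and $\beta=1-\alpha$. Summing geometric series gives
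$$\lim_t\Cov(S_t,Y_{t+1})=\frac{\alpha\eta}{1-\beta\eta},\qquad\lim_t\Var S_t=\frac{\alpha^2}{1-\beta^2}\left(\sigma^2+\frac{1+\beta\eta}{1-\beta\eta}\right).$$
Hence $1/r(\alpha)$ is a positive constant times
$$g(\beta)=\frac{\sigma^2(1-\beta\eta)^2+1-\beta^2\eta^2}{1-\beta^2}.$$
Differentiating,
$$g'(\beta)=\frac{2\sigma^2\eta\beta}{(1-\beta^2)^2}\left(K-\beta-\frac1\beta\right),\qquad\text{where } K=\eta+\frac1\eta+\frac{1-\eta^2}{\sigma^2\eta}>2.$$
On $(0,1)$, the function $\beta+1/\beta$ decreases from $\infty$ to $2$. So $g$ has a unique minimizer, which solves $\beta+1/\beta=K$. This agrees with the stepsize found by \citet{kumar2025continual}.

\end{document}
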